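\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newcommand{\pp}[1]{\vspace{6pt}\noindent\textbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Universality for Mixtures of GFlowNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Da Silva, Souza and Lahlou showed that a GFlowNet whose graph neural network (GNN) receives random node features can approximate any distribution over graphs built one edge at a time. Their proof imports a universality theorem for GNNs and then propagates its error along trajectories. We give a self-contained proof that needs neither step. We round the features to node weights $w$ and embed each node $v$ as the single number $w_v+w^\top(A+I)w$, where $A$ is the adjacency matrix. The digits of the sum of two embeddings list the current graph and the candidate edge, so the policy is a finite table of one real variable. With high probability over the features, the resulting sampler is exact.
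\end{abstract}

\section{Introduction}

Consider the task of drawing a graph with probability proportional to a reward $R$. A GFlowNet \citep{bengio2021} does this by adding edges until it decides to stop, usually with a GNN scoring each move. When the GNN confuses two moves that deserve different probabilities, no amount of training yields the target \citep{silva2025}.

\citet{mixture} remove this obstacle with a continuously indexed (CI) mixture of GFlowNets, in which the index is a vector of random node features. Their Proposition~C.5, which we take as their main theorem, says that such mixtures are universal. Its proof rests on the theorem of \citet{abboud2021}, which in turn describes graphs by sentences of a counting logic and compiles those sentences into GNNs. A perturbation bound for products, a sum over trajectories and a union bound over terminal states then convert approximate policies into an approximate sampler.

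We replace this chain with one formula. For suitable weights $w$, the quadratic form $w^\top(A+I)w$ has one nonzero digit for each node and each edge, and a GNN computes it with one neighbor sum and one global sum. The only other tools are linear interpolation and a telescoping product. Our contributions are the following.

\begin{enumerate}
\item We prove universality with no appeal to an approximation theorem, logic, concentration or error propagation. For positive targets, we obtain zero error with three layers and scalar embeddings (Theorem~\ref{thm:main}).
\item We spell out two conventions that the original statement leaves implicit, symmetry and global aggregation, and show that it is false if either is dropped (Proposition~\ref{prop:sharp}).
\item We note that the telescoping product also yields the other central result of \citet{mixture}, on Doob's transform (Proposition~\ref{prop:doob}). That argument is classical, and we claim no novelty for it.
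\end{enumerate}

Proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:related} compares them with earlier ones and credits the ideas we reuse.

\section{Preliminaries}

\pp{GFlowNets.}
A \emph{state graph} is a finite directed acyclic graph with a unique source $s_o$ and a set $\X$ of sinks, the \emph{terminal states}. A forward policy gives each nonterminal $s$ a distribution $p_F(s,\cdot)$ on its children, and $m_F$ is the law of the terminal state reached from $s_o$. A backward policy gives each $s'\ne s_o$ a positive distribution $p_B(s',\cdot)$ on its parents. We extend functions on transitions to trajectories by taking products, and write $s_o\rightsquigarrow x$ for the set of trajectories from $s_o$ to $x$. Every backward walk ends at $s_o$, so
\begin{equation}\label{eq:back}
\sum_{\tau\in s_o\rightsquigarrow x}p_B(\tau)=1\qquad\text{for all }x\in\X.
\end{equation}
The target is $R/Z$, with $R\colon\X\to[0,\infty)$ and $Z=\sum_xR(x)>0$. \emph{Trajectory balance} (TB) is the identity $Zp_F(\tau)=R(x)p_B(\tau)$ for all $\tau\in s_o\rightsquigarrow x$ \citep{malkin2022}.

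\pp{Edge-additive processes.}
Fix a set $V$ of $N$ nodes with attribute vectors $c_v$, which may all be equal. Graphs are simple and undirected, and isomorphisms must preserve attributes. The process starts at an arbitrary graph on $V$. A \emph{move} at $G$ either adds a missing edge $e$, giving $G+e$, or stops, giving $(G,\top)$. Some moves may be illegal. We cover both usual meanings of ``state''.

In the \emph{unlabelled} setting, states are isomorphism classes. A move is legal when it leads to a child of the current class, and the probability of a transition is the total probability of the moves realizing it. The state graph, $R$ and $p_B$ are then arbitrary. In the \emph{labelled} setting, states are the graphs themselves, and we need the task to respect the symmetries of the network.

\begin{assumption}[Symmetry, for the labelled setting only]\label{ass:sym}
Every isomorphism $\pi\colon G\to G'$ between states maps the legal moves of $G$ onto those of $G'$. Moreover, $p_B(G+e,G)=p_B(G'+\pi(e),G')$ for each legal $e$, and $R(G,\top)=R(G',\top)$ if stopping is legal.
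\end{assumption}

The assumption is vacuous when the attributes are distinct. If all moves are legal, as in \citet{mixture}, the uniform $p_B$ is the reciprocal of the number of edges added so far. For this choice, the assumption only asks that isomorphic graphs have equal reward.

\pp{Networks with random features.}
Draw independent features $\gamma_v\sim\mathcal N(0,1)$ once, before generation. As in \citet{abboud2021}, a GNN may aggregate both locally and globally. It starts from $z_v=(c_v,\gamma_v)$ and applies layers
\begin{equation}\label{eq:layer}
z_v\leftarrow\Phi\Big(z_v,\ \sum_{u\sim v}z_u,\ \sum_{u\in V}z_u\Big),
\end{equation}
each with its own ReLU multilayer perceptron (MLP) $\Phi$. Let $h_v$ be the output at $v$. The policy is the following softmax over legal moves, with MLPs $\sigma$ and $\xi$:
\begin{equation}\label{eq:policy}
p_F^{(\gamma)}(G,uv)\propto\exp\sigma(h_u+h_v),\qquad
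p_F^{(\gamma)}(G,\mathrm{stop})\propto\exp\xi\Big(\sum_{v\in V}h_v\Big).
\end{equation}
This is the parameterization of \citet{mixture}, with the stopping readout specialized to a sum.

\begin{remark}[MLPs store finite tables]\label{rem:table}
A continuous piecewise-linear function on $\mathbb R$ with finitely many pieces is an affine function plus a linear combination of shifted ReLUs, hence an MLP. Therefore any map defined on a finite subset of $\mathbb R^m$ extends to an MLP: apply a linear functional that is injective on the subset, and interpolate each output coordinate linearly.
\end{remark}

\section{Policies from Path Weights}

We first need a policy that samples the target. It comes from the standard way of normalizing weights on paths.

\begin{lemma}[Telescoping]\label{lem:tele}
Let $\kappa\ge0$ be a function on transitions and $g\ge0$ a function on $\X$. Define $H(x)=g(x)$ on $\X$ and $H(s)=\sum_{s'}\kappa(s,s')H(s')$ elsewhere, and suppose $H(s_o)>0$. Then $p(s,s')=\kappa(s,s')H(s')/H(s)$ is a forward policy on the states where $H>0$, and
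\[
p(\tau)=\frac{\kappa(\tau)\,g(x)}{H(s_o)}\qquad\text{for all }\tau\in s_o\rightsquigarrow x.
\]
\end{lemma}

For $R>0$, take $\kappa(s,s')=p_B(s',s)$ and $g=R$, and call the resulting positive policy $p^\star$ the \emph{balanced policy}. By \eqref{eq:back}, its terminal law is $R/H(s_o)$. Hence $H(s_o)=Z$, and $p^\star$ samples the target and satisfies TB.

\section{Continuously Indexed GFlowNets}

\begin{theorem}[CI GFlowNets are universal]\label{thm:main}
Consider an edge-additive process with a fixed backward policy, either unlabelled or labelled under Assumption~\ref{ass:sym}. For every target $R$ and all $\epsilon,\delta\in(0,1)$, there are a three-layer GNN with scalar outputs and MLPs $\sigma,\xi\colon\mathbb R\to\mathbb R$ such that
\[
\mathbb P_\gamma\Big[\TV\big(m_F^{(\gamma)},R/Z\big)\le\epsilon\Big]>1-\delta .
\]
If $R>0$, we may take $\epsilon=0$, and TB also holds with probability greater than $1-\delta$.
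\end{theorem}

Our task is to make \eqref{eq:policy} reproduce $p^\star$. The edge score sees only $h_u+h_v$, so this sum must reveal both the graph and the pair. The next lemma arranges that.

\begin{lemma}[A graph and a move in one number]\label{lem:code}
Fix an integer $B>2N$. Give the nodes distinct weights $w_v\in\{B^{3^i}:i\ge0\}$. For a graph on $V$ with adjacency matrix $A$ and edge set $E$, put
\begin{equation}\label{eq:h}
h_v=w_v+w^\top(A+I)w .
\end{equation}
For nonempty $U\subseteq V$, the number $\sum_{v\in U}h_v$ alone determines the sets $w(U)$, $w(V)$ and $\{\{w_u,w_v\}:uv\in E\}$.
\end{lemma}

\begin{example}[Reading the digits]
Let $N=3$, $B=10$, $w=(10,10^3,10^9)$ and $E=\{\{1,2\}\}$. Then
\[
h_2+h_3=2\,000\,000\,001\,002\,041\,200 .
\]
The $2$s, at $10^2$, $10^6$ and $10^{18}$, are the three nodes. The $4$, at $10^{1+3}$, is the edge. The $1$s, at $10^3$ and $10^9$, are the candidate pair.
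\end{example}

Call a policy on moves \emph{invariant} if every isomorphism between graphs representing states preserves legal moves and their probabilities. Such a policy is a function of the number in Lemma~\ref{lem:code}, which leads to the following result.

\begin{proposition}[Invariant policies are realized exactly]\label{prop:exact}
Let $p$ be an invariant policy that is positive on legal moves, and let $\delta\in(0,1)$. There are $h,\sigma,\xi$ as in Theorem~\ref{thm:main} such that, with probability greater than $1-\delta$, we have $p_F^{(\gamma)}=p$ at all states simultaneously.
\end{proposition}

Theorem~\ref{thm:main} follows on checking that $p^\star$ is invariant, and this check is the only use of Assumption~\ref{ass:sym}. The original proof needs the same invariance in order to apply the theorem of \citet{abboud2021}. It also inherits the global sum in \eqref{eq:layer} from that theorem. Neither convention can simply be deleted.

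\begin{proposition}[Both conventions are needed]\label{prop:sharp}
In the labelled setting with all moves legal, the following hold.
\begin{enumerate}
\item There is a positive target, not invariant under isomorphism, for which every network has $\mathbb P_\gamma[\TV(m_F^{(\gamma)},R/Z)\le1/4]\le1/3$.
\item There is a task with distinct attributes for which every GNN without global sums has $\TV(m_F^{(\gamma)},R/Z)\ge1/8$, for every $\gamma$ and every stopping score.
\end{enumerate}
\end{proposition}

\section{Discretely Indexed GFlowNets}

\citet{mixture} also split $\X$ into strata and assign one sampler to each. Their Lemma~5.10 and Proposition~5.11 relate these samplers to a single base policy. Both are instances of Lemma~\ref{lem:tele}.

\begin{proposition}[Strata as Doob transforms]\label{prop:doob}
On any state graph, let $p_F$ have terminal law $R/Z$. Let $\X_1,\dots,\X_K$ partition $\X$, with masses $Z_k=\sum_{x\in\X_k}R(x)>0$. Let $H_k(s)$ be the probability that $p_F$, started at $s$, ends in $\X_k$. Then $H_k$ is harmonic for $p_F$, and $H_k(s_o)=Z_k/Z$. The policy
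\[
p_F^{(k)}(s,s')=p_F(s,s')\,H_k(s')/H_k(s)
\]
ends at each $x\in\X_k$ with probability $R(x)/Z_k$ and never reaches another stratum. Mixing these policies with weights $Z_k/Z$ recovers $R/Z$.
\end{proposition}

\section{Conclusions}

The universality of CI GFlowNets reduces to rounding the features, computing one quadratic form and reading a table. Like the original result, ours concerns expressivity at a fixed number of nodes. The embeddings have very many digits and the tables are very large, so the construction says nothing about training or efficiency.

\appendix

\section{Proofs}\label{sec:proofs}

The first four subsections contain the whole proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:tele}}

By the definition of $H$, the numbers $p(s,\cdot)$ sum to one, and they give no mass to zeros of $H$. If $\kappa(\tau)g(x)>0$, then $H$ is positive along $\tau$ and the ratios telescope to $g(x)/H(s_o)$. Otherwise both sides of the formula vanish. \qed

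\subsection{Proof of Lemma~\ref{lem:code}}

Expanding \eqref{eq:h} gives
\[
\sum_{v\in U}h_v=\sum_{v\in U}w_v+|U|\sum_{v\in V}w_v^2+2|U|\sum_{uv\in E}w_uw_v .
\]
The three sums consist of powers of $B$ with exponents $3^i$, $2\cdot3^i$ and $3^i+3^j$ ($i\ne j$), respectively. These exponents are all different, since their base-$3$ expansions are. The coefficients lie between $1$ and $2N<B$. The right-hand side is therefore the base-$B$ expansion of the left, and the positions of its nonzero digits list the three sets. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

We round the features, compute \eqref{eq:h}, and tabulate $\log p$.

\pp{Rounding.}
Take an integer $M\ge N^2/\delta$ and disjoint compact intervals $I_1,\dots,I_M$, each of Gaussian measure $1/(M+1)$. Let $\Omega$ be the event that the $N$ features fall in $N$ different intervals. A feature misses all the intervals with probability $1/(M+1)$, and two features share one with probability at most $1/(M+1)$. Thus
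\[
\mathbb P[\Omega^c]\le\frac{N+\binom N2}{M+1}<\delta .
\]
Give each pair $(c,i)$ of an attribute and an interval index its own number $t(c,i)\in\{B^{3^j}:j\ge0\}$, with $B=2N+1$. Put $w_v=t(c_v,i)$ when $\gamma_v\in I_i$. On $\Omega$, the weights are distinct, and $w_v$ determines $c_v$.

\pp{Embedding.}
The first layer applies to $\gamma_v$ a continuous piecewise-linear function equal to $i$ on $I_i$, and then computes $w_v=t(c_v,i)$. The second keeps $w_v$ and appends $y_v=w_v\big(w_v+\sum_{u\sim v}w_u\big)$. The third outputs $w_v+\sum_{u\in V}y_u$, which is \eqref{eq:h}. On $\Omega$, every map after the rounding is evaluated on a fixed finite set. By Remark~\ref{rem:table}, MLPs carry out all these steps exactly.

\pp{Tabulating.}
Consider the finitely many triples $(G,w,uv)$ in which $G$ represents a state, $w$ arises from some $\gamma\in\Omega$, and $uv$ is legal at $G$. Suppose that two of them, $(G,w,uv)$ and $(G',w',u'v')$, give the same value of $h_u+h_v$. By Lemma~\ref{lem:code}, matching nodes of equal weight is an isomorphism $G\to G'$ that sends $uv$ to $u'v'$. Invariance gives $p(G,uv)=p(G',u'v')$. Hence
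\[
\sigma(h_u+h_v):=\log p(G,uv)
\]
is a well-defined finite table. The same argument with $U=V$ shows that $\xi(\sum_vh_v):=\log p(G,\mathrm{stop})$ is well defined wherever stopping is legal. Extend both tables to MLPs by Remark~\ref{rem:table}. On $\Omega$, the policy \eqref{eq:policy} is the softmax of $\log p$, which is $p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R>0$. By Proposition~\ref{prop:exact}, it suffices to express $p^\star$ as an invariant policy on moves. In the unlabelled setting, divide the probability of each transition equally among the moves that realize it. In the labelled setting, the recursion for $H$ reads
\[
H(G)=R(G,\top)+\sum_{e\text{ legal}}p_B(G+e,G)\,H(G+e),
\]
with the first term omitted if stopping is illegal. An isomorphism $\pi\colon G\to G'$ is also an isomorphism $G+e\to G'+\pi(e)$. By Assumption~\ref{ass:sym} and downward induction on the number of edges, it matches the terms of $H(G)$ with equal terms of $H(G')$. The probabilities under $p^\star$ are these terms divided by their sum, so $p^\star$ is invariant.

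If $R$ has zeros, apply the above to $R+\eta$, with $\eta>0$ so small that the two normalized targets are within $\epsilon$ in total variation. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For the first claim, start from the edgeless graph on three nodes with equal attributes. Let the target give more than $3/4$ of its mass to the graph whose only edge is $\{1,2\}$. For each of the three one-edge graphs $x$, consider the event $m_F^{(\gamma)}(x)>1/2$. These events are disjoint. They are also equally likely, because the network is equivariant and the features are exchangeable. Each thus has probability at most $1/3$, and $\TV\le1/4$ forces one specified event among them.

For the second claim, let $s_o$ be two disjoint paths on four nodes each, with distinct attributes. Choose distinct non-edges $e,e'$ in the first path and $f,f'$ in the second. Let the target be uniform on $s_o+e+f$ and $s_o+e'+f'$. Fix $\gamma$ and let $\epsilon$ be the total variation error, so that runs ending at neither graph have total probability at most $\epsilon$. Write $P(a)$ for the probability that the first move is $a$, and $P(ab)$ for the probability that the first two are $a$ and then $b$.

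Without global sums, the scores inside one component ignore the other component. So $f$ and $f'$ keep their scores when $e$ or $e'$ is added, and vice versa. After exchanging primed and unprimed edges if necessary, $f$ scores at least as high as $f'$. Then $P(e'f')\le P(e'f)\le\epsilon$. Since $P(e'f')+P(f'e')\ge1/2-\epsilon$, we obtain
\[
P(f'e')\ge1/2-2\epsilon .
\]
If $e$ scores at least as high as $e'$, then $P(f'e')\le P(f'e)\le\epsilon$. Otherwise $P(fe)\le P(fe')\le\epsilon$. A run that begins with $f$ and does not continue with $e$ misses both target graphs, so in this case $P(f'e')\le P(f')\le P(f)\le P(fe)+\epsilon\le2\epsilon$. Either way, $\epsilon\ge1/8$. Positive targets close to this one have a lower bound close to $1/8$. \qed

\subsection{Proof of Proposition~\ref{prop:doob}}

Conditioning on the first step shows that $H_k(s)=\sum_{s'}p_F(s,s')H_k(s')$ at nonterminal states, which is harmonicity. Also, $H_k(s_o)=m_F(\X_k)=Z_k/Z$. So $H_k$ is the function $H$ of Lemma~\ref{lem:tele} for $\kappa=p_F$ and $g=\mathbf 1_{\X_k}$. Summing that lemma's formula over $s_o\rightsquigarrow x$ gives
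\[
m_F^{(k)}(x)=\frac{Z}{Z_k}\,m_F(x)\,\mathbf 1_{\X_k}(x)=\frac{R(x)}{Z_k}\,\mathbf 1_{\X_k}(x).
\]
The remaining claims follow, since a trajectory visits exactly one terminal state. \qed

\section{Related works}\label{sec:related}

\pp{Universality from random features.}
The closest results are those of \citet{mixture} and \citet{abboud2021}. The latter builds on the logical characterization of \citet{barcelo2020}. A more direct route, due to \citet{puny2020}, approximately recovers the adjacency matrix from inner products of high-dimensional random features and then invokes the universality of set functions. \citet{gonon2026} treat measurable functions of graphs with continuous attributes, a much broader class than ours, using classical approximation theorems for MLPs. These three GNN theorems concern approximate graph-level or node-level outputs. Applying one of them to a GFlowNet still requires passing to the pair score $\sigma(h_u+h_v)$ and controlling the error along trajectories. Lemma~\ref{lem:code} handles the graph and the pair together, and it leaves no error to control. Limits on universality across graph sizes are studied by \citet{nerem2026}.

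\pp{Ideas we reuse.}
The plan of identifying the nodes, encoding the graph injectively and looking up the answer is standard; see \citet{loukas2020}. Random features serve as identifiers in \citet{sato2021}, and our rounding step is the birthday argument of \citet{abboud2021} and \citet{gonon2026}. Storing a set in the digits of a sum is the device of \citet{zaheer2017} and \citet{xu2019}, and evaluating a polynomial at widely spaced powers is Kronecker substitution. \citet{bravo2024} show that scalar embeddings suffice to match the Weisfeiler--Leman test. What we add is the embedding \eqref{eq:h} and its use to realize a GFlowNet policy exactly; we have not seen either elsewhere.

\pp{GFlowNets and conditioning.}
Lemma~\ref{lem:tele} is the finite form of the transform of \citet{doob1957}. The balanced policy is the usual construction of a flow from a reward and a backward policy \citep{foundations,malkin2022}. Proposition~\ref{prop:doob} is also the case of a deterministic label in the classifier guidance of \citet[Proposition~5.2]{garipov2023}. The role of isomorphic states and equivalent moves is discussed by \citet{kim2025}.

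\end{document}
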